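# Randomized Facility Location with Known Fractional Preferences and Limited Resources

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study mechanisms that choose $k$ out of $m$ facilities and locate them in $[0,1]$ to maximize the social utility, when the agents have private positions and public fractional preferences. For one out of two facilities, Fang and Liu placed the optimal randomized approximation ratio between $1.043$ and $\frac43$. We show that $\frac43$ is optimal among universally strategy-proof mechanisms, but not among mechanisms that are strategy-proof in expectation. For the latter we give a $\frac{19}{15}$-approximation and a lower bound of $\frac{15}{14}$.

Our main result concerns $m/k\to\infty$. We prove that the optimal ratio of mechanisms that are strategy-proof in expectation is $2-(k/m)^{1-o(1)}$. If each agent has positive weight on at most $(m/k)^{1-\delta}$ facilities, for a fixed $\delta\in(0,1]$, we also identify the subpolynomial factor. The optimal ratio is then
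$$2-\frac km\cdot 2^{\Theta(\sqrt{\log(m/k)})}.$$

## KEYWORDS

Facility location game; Fractional preferences; Randomized mechanisms; Lower bounds

## 1 INTRODUCTION

In a facility location game, a planner places public facilities according to the positions that residents report. Residents may lie to bring a facility closer, and payments are unavailable. The planner therefore seeks a strategy-proof mechanism whose social utility is close to the optimum.

With limited resources, the planner must also decide which facilities to build. Suppose that a town can afford a pool or a library, and that usage records show how much each resident values each. This is the *known-preferences setting* of Fang and Liu [3]: the weights that agents give to facilities are public, and their positions are private. For one out of two facilities, the best deterministic ratio is 2, and randomization achieves $\frac43$.

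The existing randomized mechanisms for this setting select the facility without looking at the positions. However, a facility whose supporters live together is worth twice as much as an equally supported facility whose supporters are split evenly between the endpoints. Our objective is to determine how much of this difference a strategy-proof mechanism can exploit.

### 1.1 Related Work

Moulin [8] characterized strategy-proof rules on a line through generalized medians. Procaccia and Tennenholtz [10] initiated approximate mechanism design without money, and Fong et al. [5] introduced fractional preferences. See Chan et al. [1] for a survey.

The works closest to ours are [2, 3]. Deligkas et al. [2] introduced the limited-resources model with approval preferences. For known preferences and one out of two facilities, they obtained the ratio $\frac43$. They proved it optimal among *Random-Median* mechanisms, which select a facility from the preferences alone and locate it at its median. Fang and Liu [3] (see also [4]) extended these results to fractional preferences and proved a lower bound of $\frac{24}{23}$ for all randomized mechanisms. For $k$ out of $m$ facilities, both [2] and [3] give deterministic 2-approximations. We know of no earlier randomized bounds for this setting that depend on $m/k$. Kanellopoulos and Voudouris [6] study a variant with candidate locations.

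We borrow two ideas. Mechanism 3.1 mixes a rule of low sensitivity with one that strictly punishes misreports, in the spirit of Nissim et al. [9] and of the left-right-middle mechanism of [10]. The first half of Theorem 3.3 adapts the two-instance argument of [2, Theorems 4.1 and 4.5].

### 1.2 Our Contribution

Table 1 summarizes the results, all of which assume known preferences.

**Table 1:** UB and LB denote upper and lower bounds, SP means strategy-proof, $r=\lceil m/k\rceil$, and $C$ is an absolute constant. Preferences are $s$-sparse if each agent has at most $s$ positive weights.

| Case | UB | LB |
|---|---|---|
| 1 of 2, SP in expectation | $\frac{19}{15}$ (Thm. 3.1) | $\frac{15}{14}$ (Thm. 3.2) |
| 1 of $m$, universally SP | $\frac{2m}{m+1}$ (Thm. 4.1) | $\frac{2m}{m+1}$ (Thm. 3.3) |
| $k$ of $m\ge 2k$, SP in expectation | $\frac{2m}{m+k}$ (Thm. 4.1) | $2-\frac km2^{C\sqrt{\log(m/k)}}$ (Thm. 4.2) |
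| The same, $s$-sparse with $s\le r$ | $2-\frac1r2^{\sqrt{\log(r/s)}-22}$ (Thm. 4.3) | The same (Thm. 4.2) |

For two facilities, the mechanism of [3] cannot be improved by any lottery over deterministic strategy-proof mechanisms. It can be improved under strategy-proofness in expectation, and the same improvement applies to the approval model of [2].

For many facilities, the advantage of randomization over the ratio 2 vanishes at rate $(k/m)^{1-o(1)}$. The lower bound comes from a recursion over many scales, which loses a factor $2^{O(\sqrt{\log(m/k)})}$. A mechanism for sparse preferences shows that a factor of this form really occurs.

All our lower bounds use only agents who care about a single facility. They therefore also hold in the approval model with additive utilities.

#### 1.2.1 Paper Organization

Section 2 gives the model and basic tools. Section 3 treats one out of two facilities, and Section 4 treats $k$ out of $m$. Section 5 lists open problems.

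## 2 PRELIMINARIES

There are $n$ agents and $m$ facilities $F_1,\dots,F_m$. Agent $i$ has a private position $x_i\in[0,1]$ and public weights $p_{i,j}\ge0$ with $\sum_jp_{i,j}=1$. She is a *supporter* of $F_j$ if $p_{i,j}=1$.

A mechanism chooses a set $S$ of $k<m$ facilities and locations $y_j\in[0,1]$. The utility of agent $i$ is $\sum_{j\in S}p_{i,j}(1-|x_i-y_j|)$. We write $SU$ for the expected sum of utilities and $OPT$ for the maximum possible sum. A mechanism has approximation ratio $\alpha$ if $OPT\le\alpha\cdot SU$ on all instances, with any number of agents.

A mechanism is *strategy-proof* (SP) if no agent can increase her expected utility by misreporting. It is *group strategy-proof* (GSP) if no coalition can strictly increase the expected utility of all its members. It is *universally* SP (or GSP) if, for each preference profile, it is a distribution over deterministic SP (or GSP) mechanisms. We write $\log$ for $\log_2$ and $\delta_y$ for the unit mass at $y$.

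**Location measures.** A random outcome gives each facility a measure $\nu$ on $[0,1]$ describing its location. The total mass $|\nu|$ is the probability that the facility is built. For any finite measure $\nu$, let
$$u_\nu(x)=\int(1-|x-y|)\,d\nu(y).$$
This function is concave and $|\nu|$-Lipschitz, and
$$0\le u_\nu\le|\nu|,\qquad u_\nu(0)+u_\nu(1)=|\nu|,\qquad u_\nu(\tfrac12)\ge\tfrac12|\nu|.\tag{1}$$

**Position distributions.** Let $n_j=\sum_ip_{i,j}$ be the weight of $F_j$. Let $\mu_j=\sum_ip_{i,j}\delta_{x_i}/n_j$, with $\mu_j=\delta_0$ if $n_j=0$. For a distribution $\mu$, put
$$\varphi(x)=\mu([0,x])-\tfrac12,\qquad D(\mu)=\int_0^1|\varphi|.$$
Its *quantiles* are $z_\beta=\min\{x\in[0,1]:\varphi(x)\ge\beta\}$ for $|\beta|<\frac12$, and its median is $\mathrm{med}(\mu)=z_0$. The *gain* of $\nu$ is
$$G(\mu,\nu)=\int u_\nu\,d\mu-\frac{|\nu|}2=-\int_0^1\varphi\,u_\nu',\tag{2}$$
where the equality follows from integration by parts and (1).

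By (2), the best single location is the median, which has gain $D(\mu)$. Hence the maximum social utility obtainable from $F_j$ is
$$W_j=n_j\left(\tfrac12+D(\mu_j)\right)\in[n_j/2,\,n_j].$$
Since $u_\mu'=-2\varphi$ almost everywhere, we also have
$$G(\mu,\mu)=2\int_0^1\varphi^2\ge2D(\mu)^2.\tag{3}$$

The following facts are standard. Part (a) is due to Lu et al. [7].

**Lemma 2.1.** *(a) In an SP mechanism, agents with the same position and preference cannot gain by misreporting jointly.*

*(b) If an agent at $x$ misreports, a quantile larger than $x$ cannot decrease, and a quantile smaller than $x$ cannot increase.*

*Proof.* For (a), change the reports one at a time. No step increases the common utility. For (b), a misreport cannot increase $\varphi$ on $[x,1]$ or decrease it on $[0,x)$. □

## 3 CHOOSING ONE OUT OF TWO FACILITIES

### 3.1 Strategy-proofness in expectation

We shift probability toward the facility with the larger $W_j$. A misreport can exploit this shift, but only in proportion to its size. A random dictator charges a proportional penalty.

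**Mechanism 3.1.** *From the reports, compute*
$$\Delta=\frac{W_1-W_2+n_1-n_2}{2(n_1+n_2)},$$
*and let $\bar\Delta$ be the point of $[-\frac3{16},\frac3{16}]$ nearest to $\Delta$.*

1. *With probability $\frac58$, draw a pair $(i,j)$ with probability $p_{i,j}/(n_1+n_2)$ and locate $F_j$ at $x_i$.*
2. *With probability $\frac3{16}+\bar\Delta$, locate $F_1$ at $\mathrm{med}(\mu_1)$. With probability $\frac3{16}-\bar\Delta$, locate $F_2$ at $\mathrm{med}(\mu_2)$.*

**Theorem 3.1.** *For $m=2$ and $k=1$, Mechanism 3.1 is SP and has approximation ratio at most $\frac{19}{15}$.*

*Proof.* We first prove strategy-proofness. Consider an agent with weights $p\ge p'$ who misreports by a distance $d$. Her expected utility from Step 1 decreases by exactly
$$\frac{5(p^2+p'^2)\,d}{8(n_1+n_2)}.$$
By Lemma 2.1(b), neither median moves closer to her. Each $W_j$ changes by at most $d$ times her weight on $F_j$. So her expected utility from Step 2 increases by at most
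$$\frac{p(p+p')\,d}{2(n_1+n_2)}.$$
She does not benefit, because $5(p^2+p'^2)-4p(p+p')=(p-2p')^2+p'^2\ge0$.

We now bound the ratio. By symmetry, assume $OPT=W_1\ge W_2$. Scale all weights so that $n_1=1+a$ and $n_2=1-a$, and put $d_j=2W_j-n_j=2n_jD(\mu_j)$. By (3), Step 1 contributes at least
$$\frac5{32}\sum_j(n_j^2+d_j^2)=\frac5{16}\sum_j\left(W_j^2+(n_j-W_j)^2\right).\tag{4}$$

*Case 1: $\Delta>\frac3{16}$.* The numbers $W_2$, $n_1-W_1$ and $n_2-W_2$ sum to $2-W_1$. The last sum in (4) is therefore at least $W_1^2+(2-W_1)^2/3\ge\frac43W_1$. Thus $SU\ge(\frac5{12}+\frac38)W_1\ge\frac{15}{19}W_1$.

*Case 2: $\Delta\le\frac3{16}$.* Here $\bar\Delta\ge\Delta$. Put $A=d_1+d_2$, $T=d_1-d_2$ and $v=W_1-W_2=a+T/2\ge0$. Then $\Delta=(6a+T)/8$ and $2W_1=1+A/2+v$. Step 2 contributes at least $\frac3{16}(1+A/2)+\Delta v$. Adding (4) gives
$$\begin{aligned}2\,SU&\ge1+\tfrac3{16}A+\tfrac5{32}A^2+\tfrac{17}8a^2+aT+\tfrac9{32}T^2\\&=1+\tfrac3{16}A+\tfrac5{32}A^2+\tfrac{89}{80}v^2+\tfrac5{16}\left(T-\tfrac95v\right)^2.\end{aligned}$$
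Let $\rho=\frac{15}{19}$. Subtract $2\rho W_1$, drop the last square, and minimize over $A$ and $v$:
$$2(SU-\rho W_1)\ge1-\rho-\frac{(8\rho-3)^2}{160}-\frac{20\rho^2}{89}=\frac1{361}\left(76-\frac{3969}{160}-\frac{4500}{89}\right)>0.\qquad\square$$

The proof never uses $p_{i,1}+p_{i,2}=1$, so the theorem also holds for the approval preferences of [2].

**Theorem 3.2.** *For $m=2$ and $k=1$, every SP mechanism has approximation ratio at least $\frac{15}{14}$.*

*Proof.* Give each facility two supporters, at $0$ and $\frac25$, so that $W_1=W_2=\frac85$. Some facility, say $F_1$, is built with probability at most $\frac12$. One of its supporters, at position $x$, then has utility at most $\frac25$.

Move her to the position $z$ of the other supporter, and let $\nu$ be the new measure of $F_1$. Strategy-proofness gives $u_\nu(x)\le\frac25$. For every $y$,
$$\tfrac15-|z-y|\le\tfrac13\left(\tfrac35-|z-y|\right)\le\tfrac13(1-|x-y|).$$
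In the new instance $OPT=2$, whereas
$$SU\le2u_\nu(z)+\tfrac85(1-|\nu|)\le\tfrac85+\tfrac23u_\nu(x)\le\tfrac{28}{15}.\qquad\square$$

### 3.2 Universal and group strategy-proofness

Under either stronger requirement, $\frac43$ cannot be beaten. We prove this for every $m$.

**Theorem 3.3.** *For $k=1$, every universally SP mechanism and every GSP mechanism has approximation ratio at least $\frac{2m}{m+1}$.*

*Proof.* *Universally SP mechanisms.* Give each facility two supporters, at $0$ and $1-\varepsilon$. Some facility, say $F_1$, is built with probability at most $1/m$. Move its supporter from $1-\varepsilon$ to $0$.

Every location gives positive utility to an agent at $1-\varepsilon$. So a deterministic SP mechanism that did not build $F_1$ before the move does not build it afterwards. Now $OPT=2$ and $SU\le\frac2m+(1-\frac1m)(1+\varepsilon)$. Let $\varepsilon\to0$.

*GSP mechanisms.* Suppose that $SU\ge(\frac12+g)OPT$ on all instances. We show that $g\le\frac1{2m}$. Give each facility two supporters, at $0$ and $1$. Some facility, say $F_1$, has a measure $\nu$ with $|\nu|\le1/m$.

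Let $\nu_z$ be its measure when both its supporters report $z$, and put $U(z)=u_{\nu_z}(z)$. Lemma 2.1(a) gives $U(z)\ge u_{\nu_{z'}}(z)\ge U(z')-|z-z'|$, so $U$ is continuous. When both supporters are at $z$, we have $OPT=2$ and $SU=2U(z)+1-|\nu_z|$. Hence
$$U(z)\le|\nu_z|\le2(U(z)-g),$$
and in particular $U(z)\ge2g$.

The supporters at $0$ and $1$ cannot both gain by reporting $z$. Since $u_{\nu_z}$ is $|\nu_z|$-Lipschitz, every $z$ satisfies at least one of
$$U(z)\le u_\nu(0)+2z(U(z)-g),\qquad U(z)\le u_\nu(1)+2(1-z)(U(z)-g).$$
These conditions define two closed sets that cover $[0,1]$. If the sets meet, adding the two inequalities gives $2g\le|\nu|$. Otherwise one of them is all of $[0,1]$, by connectedness. Taking $z=0$ in the first condition, or $z=1$ in the second, again gives $2g\le U(z)\le|\nu|$. □

The $\frac43$-approximate mechanism of [3, Theorem 3.4] is universally GSP, so it is optimal in that class.

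Its group strategy-proofness [3, Lemma 3.2] must be read in this universal sense. To see this, place agents with preferences $(1,0),(\frac13,\frac23),(\frac13,\frac23)$ at $0$, and agents with preferences $(0,1),(\frac23,\frac13),(\frac23,\frac13)$ at $1$. The mechanism builds $F_1$ at $0$ or $F_2$ at $1$, each with probability $\frac12$. If the four agents with mixed preferences report $\frac12$, both medians move to $\frac12$. The expected utility of each of them rises from $\frac16$ to $\frac14$.

## 4 CHOOSING K OUT OF M FACILITIES

### 4.1 Arbitrary preferences

We start with a Random-Median mechanism. For a vector $w$, write $w(S)=\sum_{j\in S}w_j$.

**Mechanism 4.1.** *Let $\rho=\frac{m+k}{2m}$. Consider the zero-sum game in which the maximizer picks a $k$-set $S$, the minimizer picks a $k$-set $O$ and a vector $w\in\prod_j\{n_j/2,n_j\}$, and the payoff is $w(S)-\rho\,w(O)$. Draw $S$ from an optimal strategy of the maximizer, and locate each chosen facility at its median.*

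**Theorem 4.1.** *Mechanism 4.1 is universally SP and has approximation ratio at most $\frac{2m}{m+k}$.*

*Proof.* The set $S$ does not depend on the reports, so Lemma 2.1(b) gives universal strategy-proofness. The payoff is linear in $w$, and $(W_j)_j$ is a convex combination of the minimizer's vectors. It therefore suffices to show that the game has nonnegative value.

Fix a mixed strategy of the minimizer. Let $o_j=\Pr[j\in O]$ and $v_j=\mathbb E[w_j\mid j\in O]$, with $v_j=n_j$ if $o_j=0$. Since $w_j\ge v_j/2$ always holds, $\mathbb Ew_j\ge v_j(1+o_j)/2$.

The numbers $q_j=2\rho o_j/(1+o_j)$ lie in $[0,1]$. By concavity and $\sum_jo_j=k$, they sum to at most $k$. So the $k$ largest values $\mathbb Ew_j$ sum to at least
$$\sum_jq_j\,\mathbb Ew_j\ge\rho\sum_jo_jv_j=\rho\,\mathbb Ew(O).$$
The minimax theorem completes the proof. □

Our main lower bound shows that the advantage of this mechanism over the ratio 2 is optimal up to a subpolynomial factor.

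**Theorem 4.2.** *There is a constant $C$ such that, whenever $m\ge2k$, every SP mechanism has approximation ratio at least*
$$2-\frac km\cdot2^{C\sqrt{\log(m/k)}}.$$
*This holds even for 1-sparse preferences.*

The idea is as follows. Suppose that a mechanism favors a facility whose supporters are unbalanced. Then it must either favor a much less unbalanced facility too, or locate some facility badly. Iterating reaches facilities that are almost balanced, and the mechanism cannot favor all of those.

Fix integers $h\ge1$ and $R\ge2$. Put $t=\frac1{4R}$ and $\beta_i=\frac12R^{-i}$ for $0\le i\le h$. Each facility will have $M=2R^h$ supporters. A *type* is a multiset of $M$ positions, viewed as a distribution. We use the following types, where the entries are fractions of the supporters.

| Type | at $0$ | at $\frac12$ | at $1-t$ | at $1$ |
|---|---|---|---|---|
| $B$ | $\frac12$ | 0 | 0 | $\frac12$ |
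| $E_i$ | $\frac12+\beta_i$ | 0 | 0 | $\frac12-\beta_i$ |
| $P_i$ | $\frac12$ | 0 | $\beta_i$ | $\frac12-\beta_i$ |
| $Q_i$ ($i<h$) | $\frac12-\beta_{i+1}$ | $\beta_{i+1}$ | $\beta_i$ | $\frac12-\beta_i$ |

**Lemma 4.1.** *Let each type $T$ have a finite measure $\nu_T$, and write $u_T=u_{\nu_T}$, $q_T=|\nu_T|$ and $G_T=G(T,\nu_T)$. Assume the following.*

*(A) If $T'$ arises from $T$ by moving some agents located at $x$, then $u_{T'}(x)\le u_T(x)$.*

*(B) Reflecting $T$ about $\frac12$ reflects $\nu_T$.*

*Then*
$$2G_{E_0}+\sum_{i=0}^{h-1}\frac{4\cdot10^i}{\beta_{i+1}}G_{Q_i}\le10^h\left(5Rq_B+q_{P_h}\right).$$

*Proof.* Let $c_i=u_{E_i}(0)$. Type $E_i$ arises from $P_i$ by moving agents at $1-t$, and $P_i$ arises from $B$ by moving agents at $1$. By concavity, (A) and the Lipschitz bound,
$$tc_i\le u_{E_i}(1-t)\le u_{P_i}(1-t)\le u_{P_i}(1)+tq_{P_i}\le q_B+tq_{P_i}.$$
Thus, for $0\le i\le h$,
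$$c_i\le4Rq_B+q_{P_i}.\tag{5}$$

Now fix $i<h$, and abbreviate $u=u_{Q_i}$ and $q=q_{Q_i}$. Type $P_i$ arises from $Q_i$ by moving the agents at $\frac12$. By (1) and (A),
$$q_{P_i}\le2u_{P_i}(\tfrac12)\le2u(\tfrac12)\le2u(1)+q.\tag{6}$$
Using $u(0)=q-u(1)$ and $\beta_it=\beta_{i+1}/4$, we also obtain
$$\begin{aligned}G_{Q_i}&=\beta_{i+1}\left(u(\tfrac12)-u(0)\right)+\beta_i\left(u(1-t)-u(1)\right)\\&\le\beta_{i+1}\left(2u(1)-\tfrac q2\right)+\beta_itq=\beta_{i+1}\left(2u(1)-\tfrac q4\right).\end{aligned}$$
So $q\le8u(1)-4G_{Q_i}/\beta_{i+1}$.

Finally, $Q_i$ arises from the reflection of $E_{i+1}$ by moving agents at $1$. Hence (A) and (B) give $u(1)\le c_{i+1}$. Together with (5) and (6), this yields
$$c_i+\frac{4G_{Q_i}}{\beta_{i+1}}\le4Rq_B+10c_{i+1}.$$
Multiply by $10^i$, sum over $i<h$, and add $10^h$ times (5) for $i=h$. The terms $c_1,\dots,c_h$ cancel. The lemma follows from $4\sum_{i\le h}10^i\le5\cdot10^h$ and $2G_{E_0}=2c_0-q_{E_0}\le c_0$. □

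*Proof of Theorem 4.2.* Let $r_0=\lfloor m/k\rfloor$. By increasing $C$, we may assume that $r_0$ is large. Set
$$\theta=\frac{\ln r_0}{r_0},\qquad\ell=\log\frac1{2\theta},\qquad h=\lfloor\sqrt\ell\rfloor,\qquad R=\left\lfloor\frac{2^{\ell/h}}{10}\right\rfloor.$$
Then $R\ge2$, $\theta(10R)^h\le\frac12$, and $R^{-h}\le2\theta\cdot20^h$.

Define a distribution $\pi$ on types by
$$\pi(E_0)=\theta,\qquad\pi(Q_i)=\frac{2\theta\cdot10^i}{\beta_{i+1}}=\tfrac25\theta(10R)^{i+1}\quad(0\le i<h).$$
These probabilities sum to at most $\theta(10R)^h\le\frac12$. Split the remaining probability equally between $B$ and $P_h$.

Generate a random instance as follows. Independently for each facility, draw a type from $\pi$, reflect it with probability $\frac12$, and assign its positions to the facility's supporters in uniformly random order.

Fix an SP mechanism. For any type $T$, define $\nu_T$ by the following experiment. Choose $j$ uniformly, and generate the instance with $T$ in place of the type drawn for $F_j$. Take the resulting measure of $F_j$, reflected back if $T$ was reflected. Let $\nu_T$ be the expectation of this measure.

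Property (B) holds by construction. Property (A) follows from Lemma 2.1(a), applied for each outcome of the random choices. Averaging over the random instance gives
$$\sum_T\pi(T)q_T=\frac km,\qquad\mathbb E[SU]=M\left(\frac k2+m\sum_T\pi(T)G_T\right).$$

Since $\pi(B)=\pi(P_h)\ge\frac14$, we have $q_B,q_{P_h}\le4k/m$. Also $G_B=0$ and $G_{P_h}\le\beta_htq_{P_h}$, so $\pi(P_h)G_{P_h}\le R^{-h}k/m$. Multiplying the inequality of Lemma 4.1 by $\theta/2$ bounds the remaining terms. We obtain
$$\sum_T\pi(T)G_T\le\frac km\,\xi,\qquad\text{where }\ \xi=11\theta R\,10^h+R^{-h}\le\frac{2^{O(\sqrt{\log r_0})}}{r_0}.$$
Thus $\mathbb E[SU]\le Mk(\frac12+\xi)$.

Partition the facilities into $k$ sets of size at least $r_0$. With probability at least $1-(1-\theta)^{r_0}\ge1-1/r_0$, a given set contains a facility that drew $E_0$. Such a facility has $W_j=M$. Hence $\mathbb E[OPT]\ge Mk(1-1/r_0)$, and the approximation ratio is at least
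$$\frac{1-1/r_0}{1/2+\xi}\ge2-\frac2{r_0}-4\xi.\qquad\square$$

### 4.2 Sparse preferences

We now match Theorem 4.2 for sparse preferences, up to the constant in the exponent.

**Theorem 4.3.** *Let $r=\lceil m/k\rceil$ and $1\le s\le r$. For $s$-sparse preferences, there is an SP mechanism with approximation ratio at most $2-2^{\sqrt{\log(r/s)}-22}/r$.*

Let $h=\lfloor\sqrt{\log(r/s)}\rfloor-2$. If $h<5$, the claim follows from Theorem 4.1. So assume $h\ge5$, and note that $r\ge s\,2^{(h+2)^2}$. Set
$$\varepsilon=2^{-h},\qquad\tau_l=\varepsilon^{h+1-l}\ \ (0\le l\le h),\qquad g=\frac{2^{h-8}}r,\qquad\eta=\frac g{1024}.$$
We first construct a measure for a single facility. We then choose one facility out of $r$, and finally $k$ out of $m$.

**A single facility.** Given $\mu$, each *level* $l\in\{1,\dots,h\}$ uses the quantiles $a_l=z_{-\tau_l}\le b_l=z_{\tau_l}$. The level is

- *open*, with interval $J=[a_l,b_l]$, if $a_l>\varepsilon$ and $b_l<1-\varepsilon$;
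- *left*, with $J=[0,\varepsilon]$, if $a_l\le\varepsilon$ and $b_l<1-\varepsilon$;
- *right*, with $J=[1-\varepsilon,1]$, if $a_l>\varepsilon$ and $b_l\ge1-\varepsilon$;
- *closed* otherwise.

A level with interval $J=[a,b]$ has the measure
$$\lambda_l=\tfrac12(\delta_a+\delta_b)+\tfrac{b-a}2(\delta_0+\delta_1).$$
Its mass is at most 2, and $u_{\lambda_l}(x)=1-\mathrm{dist}(x,J)$. A closed level has $\lambda_l=2\varepsilon(\delta_0+\delta_1)$, with mass $4\varepsilon$ and gain zero. Put
$$\Lambda(\mu)=\sum_{l=1}^h2^{l-1}\lambda_l.$$

**Lemma 4.2.** *(a) An agent at $x$ cannot increase $u_{\Lambda(\mu)}(x)$ by misreporting.*

*(b) $G(\mu,\Lambda(\mu))\ge-D(\mu)$.*

*(c) $G(\mu,\lambda_l)\ge D(\mu)-4\varepsilon$ for every $l$.*

*(d) If $D(\mu)<\varepsilon^{h+1}$, all levels are closed.*

*Proof.* (a) In all four cases,
$$u_{\lambda_l}(x)=2\varepsilon+\mathbf 1[b_l<1-\varepsilon]\bigl(1-\varepsilon-\max\{x,a_l,\varepsilon\}\bigr)+\mathbf 1[a_l>\varepsilon]\bigl(\min\{x,b_l,1-\varepsilon\}-\varepsilon\bigr).$$
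We show that the first product cannot increase, using Lemma 2.1(b). The second product is symmetric. A misreport cannot decrease $\max\{x,a_l,\varepsilon\}$, so only a change of the indicator could help.

If $x<1-\varepsilon$, the truthful product is nonnegative, and the agent cannot change the indicator from 0 to 1. If $x\ge1-\varepsilon$, the product is nonpositive under every report, and she cannot change the indicator from 1 to 0.

(b) As $l$ grows, $a_l$ is nonincreasing and $b_l$ is nondecreasing. So the first $I\ge0$ levels are open, then comes a possibly empty run of only left or only right levels, and the rest are closed. We treat a run of left levels, the other case being symmetric.

Put $a_0=\mathrm{med}(\mu)$ and $X=\int_0^{a_I}|\varphi|\le D(\mu)$. By (2), each open level has gain
$$\int_0^{a_l}|\varphi|+\int_{b_l}^1|\varphi|\ge X,$$
and each left level has gain $Y=\int_\varepsilon^1\varphi$. If there is no left level, we are done.

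Suppose that there are at least two left levels. Then $\varphi\ge\tau_{I+2}$ on $[1-\varepsilon,1]$ and $\varphi\ge-\tau_{I+1}$ on $[\varepsilon,1]$. So $Y\ge\varepsilon\tau_{I+2}-\tau_{I+1}=0$, and we are done.

Suppose that there is exactly one. Then $\varphi\ge\tau_{I+1}$ on $[1-\varepsilon,1]$ and $\varphi\ge-\tau_I$ on $[a_I,1]$. So $Y\ge\varepsilon\tau_{I+1}-\tau_I-X=-X$. The total gain is at least $(2^I-1)X-2^IX=-X$.

(c) At almost every point of $[\varepsilon,1-\varepsilon]$ where $|\varphi|>\tau_l$, we have $-\varphi u_{\lambda_l}'=|\varphi|$. On the rest of $[0,1]$ we have $-\varphi u_{\lambda_l}'\ge-|\varphi|$, and the integral of $|\varphi|$ there is at most $\tau_l+\varepsilon\le2\varepsilon$. Now apply (2).

(d) If some level is not closed, then $|\varphi|\ge\tau_1=\varepsilon^h$ throughout $[0,\varepsilon]$ or throughout $[1-\varepsilon,1]$. □

**One facility out of $r$.** The next mechanism is applied to a batch of $r$ facilities with largest weight $n^*>0$. An agent's weights within the batch need not sum to one.

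**Mechanism 4.2.** *Let $K$ be the set of facilities in the batch with $n_j\ge(1-\eta)n^*$, and let $L=\frac1{8\varepsilon}$.*

1. *With probability $\frac12$, locate a fixed facility of weight $n^*$ at its median.*
2. *With probability $\frac14$, locate a uniformly random facility of $K$ at its median.*
3. *With probability $\frac14$, act as in Step 2 if $|K|\le\varepsilon r$, and otherwise run the following scan.*

*Draw a uniformly random ordered list of $L+1$ distinct facilities of $K$. Call an agent* shared *if she has positive weight on at least two listed facilities. For a listed $F_j$, let $\sigma_j$ be the fraction of $n_j$ that comes from shared agents. Let $\tilde\mu_j$ be $\mu_j$ with the shared agents moved to $0$. Put*
$$\nu_j=\begin{cases}\frac\varepsilon2\left(2\delta_{\mathrm{med}(\mu_j)}+\Lambda(\tilde\mu_j)\right)&\text{if }\sigma_j\le\varepsilon^{h+2}/2,\\0&\text{otherwise.}\end{cases}$$
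*Visit the first $L$ listed facilities in order. On reaching $F_j$, stop with probability $|\nu_j|$ and locate $F_j$ according to $\nu_j/|\nu_j|$. If the scan does not stop, locate the last listed facility at its median.*

The scan is well defined, since $|\nu_j|\le\frac\varepsilon2(2+2(2^h-1))=1$.

**Lemma 4.3.** *For $s$-sparse preferences, Mechanism 4.2 is SP and satisfies $SU\ge(\frac12-\frac\eta4)n^*$. If some $F_o$ in the batch has $W_o\ge(1-\eta)n^*$, then $SU\ge(\frac12-\frac\eta4+\frac g8)n^*$.*

*Proof.* For strategy-proofness, only the scan needs an argument. Fix the list. A shared agent affects only the medians and none of the stopping probabilities, so she cannot gain. Any other agent cares about at most one listed facility and cannot affect the probability of reaching it. She cannot gain either, by Lemmas 2.1(b) and 4.2(a).

For the welfare bounds, let $Z$ be the realized social utility divided by the weight of the chosen facility, minus $\frac12$. Step 1 yields at least $n^*/2$. Each of Steps 2 and 3 yields at least $(1-\eta)n^*(\frac12+\mathbb EZ)$, with the expectation conditional on that step. So it suffices to show that $\mathbb EZ\ge0$ in both steps, and that $\mathbb EZ\ge g$ in one of them when $F_o$ exists.

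In Step 2, $\mathbb EZ$ is the average $\bar D\ge0$ of $D(\mu_j)$ over $K$. In the scan, each of the first $L$ facilities contributes $G(\mu_j,\nu_j)$ times the probability of reaching it. The last facility contributes a nonnegative amount.

*The gains are nonnegative.* Suppose that $\nu_j\ne0$. Replacing $\mu_j$ by $\tilde\mu_j$ changes $D$ by at most $\sigma_j$. It also changes the gain of any fixed $\lambda_l$ by at most $\sigma_j$, since $0\le u_{\lambda_l}\le1$.

If all levels of $\tilde\mu_j$ are closed, then $G(\mu_j,\nu_j)=\varepsilon D(\mu_j)\ge0$ and $|\nu_j|\le3\varepsilon$. Otherwise, Lemma 4.2(b) and (d) give
$$\tfrac2\varepsilon G(\mu_j,\nu_j)\ge2(D(\tilde\mu_j)-\sigma_j)-D(\tilde\mu_j)-(2^h-1)\sigma_j\ge\varepsilon^{h+1}-\tfrac2\varepsilon\sigma_j\ge0.$$

*The gain from $F_o$.* If $F_o$ exists, it belongs to $K$ and $D(\mu_o)\ge\frac12-\eta\ge\frac7{16}$. If $|K|\le\varepsilon r$, then $\bar D\ge\frac1{4\varepsilon r}\ge g$. If $\bar D\ge\varepsilon^{h+2}/4$, then $\bar D\ge g$ by the lower bound on $r$. Assume that neither holds.

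Condition on $F_o$ occupying a given one of the first $L$ places. Every other facility of $K$ is then listed with probability $\frac L{|K|-1}\le\frac1{4\varepsilon|K|}$. Consider two bad events.

- *$\nu_o=0$.* By sparsity, $\mathbb E\sigma_o\le s/(4\varepsilon^2r)$. By Markov's inequality, this event has probability at most $s/(2\varepsilon^{h+4}r)\le\frac18$.
- *Another listed facility has $D(\mu_j)\ge\varepsilon^{h+1}/2$.* At most $\varepsilon|K|/2$ facilities of $K$ have this property. So this event has probability at most $\frac18$.

If neither occurs, every facility before $F_o$ has $\nu_j=0$ or $D(\tilde\mu_j)<\varepsilon^{h+1}$. In both cases $|\nu_j|\le3\varepsilon$, so the scan reaches $F_o$ with probability at least $1-3\varepsilon L=\frac58$.

By Lemma 4.2(c), each level of $\tilde\mu_o$ has gain at least $\frac7{16}-2\sigma_o-4\varepsilon\ge\frac14$ with respect to $\mu_o$. The median also has gain at least $\frac14$, and thus $G(\mu_o,\nu_o)\ge\frac18$. Therefore, in the scan,
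$$\mathbb EZ\ge\frac Lr\cdot\frac34\cdot\frac58\cdot\frac18\ge g.\qquad\square$$

**Mechanism 4.3.** *Call the $k$ facilities of largest weight* leaders, *breaking ties by index. Add dummy facilities of weight zero to reach a total of $kr$. Distribute the non-leaders uniformly at random, so that each leader heads a batch of size $r$. Run Mechanism 4.2 in each batch. If a leader has weight zero, build that leader at $0$ instead.*

*Proof of Theorem 4.3.* Mechanism 4.3 never builds a dummy. It is SP because the batches do not depend on the reports and utilities are additive.

Let $H\ge OPT$ be the total weight of the leaders. Call a leader $F_j$ *lucky* if its batch contains a facility $F_o$ with $W_o\ge(1-\eta)n_j$. By Lemma 4.3,
$$SU\ge\left(\tfrac12-\tfrac\eta4\right)H+128\eta\,V,\qquad\text{where }\ V=\sum_{\text{leaders }j}n_j\Pr[F_j\text{ is lucky}].\tag{7}$$

*Case 1: $OPT\le(1-\frac34\eta)H$.* By (7), the ratio is at most $(2-\frac32\eta)/(1-\frac\eta2)\le2-\frac\eta2$.

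*Case 2: $OPT>(1-\frac34\eta)H$.* We claim that $V\ge H/256$. Let $O$ be an optimal set, and let $k'$ be the number of leaders outside $O$. Pair each leader in $O$ with itself. Pair the other leaders with the non-leaders in $O$ by a uniformly random bijection.

The partner $F_o$ of a leader $F_j$ always has $W_o\le n_j$. Let $\pi_j$ be the probability that $W_o\ge(1-\eta)n_j$. Summing over leaders gives $OPT\le\sum_jn_j(1-\eta+\eta\pi_j)$, so $\sum_jn_j\pi_j>H/4$.

A leader in $O$ with $\pi_j>0$ is always lucky. So the claim holds if the leaders in $O$ contribute at least $H/8$ to the last sum.

Otherwise the leaders outside $O$ contribute at least $H/8$. Non-leaders have weight at most $H/k$, so each such leader with $\pi_j>0$ has $n_j\le2H/k$. It follows that $k'\ge k/16$. For such a leader, any one of $k'\pi_j$ non-leaders would make it lucky. Its batch contains one of them with probability at least
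$$1-(1-1/k)^{k'\pi_j}\ge\frac{k'\pi_j}{2k}\ge\frac{\pi_j}{32}.$$
This proves the claim. Now (7) gives $SU\ge(\frac12+\frac\eta4)H$, and the ratio is again at most $2-\frac\eta2$.

Finally, $\frac\eta2=2^{h-19}/r\ge2^{\sqrt{\log(r/s)}-22}/r$. □

Combining Theorems 4.1–4.3 gives the main result.

**Corollary 4.1.** *With known preferences, the optimal approximation ratio of SP mechanisms is $2-(k/m)^{1-o(1)}$ as $m/k\to\infty$. For $(m/k)^{1-\delta}$-sparse preferences, with $\delta\in(0,1]$ fixed, it is $2-\frac km2^{\Theta(\sqrt{\log(m/k)})}$.*

## 5 CONCLUSIONS AND OPEN PROBLEMS

We studied how far randomization can improve facility location with known fractional preferences and limited resources. When one facility is built, the optimal universally SP ratio is $\frac{2m}{m+1}$, and strategy-proofness in expectation does strictly better already for $m=2$. As $m/k$ grows, the optimal SP ratio approaches 2 at rate $(k/m)^{1-o(1)}$.

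Three questions remain open.

1. For one out of two facilities, what is the optimal SP ratio within $[\frac{15}{14},\frac{19}{15}]$?
2. Can the factor $2^{\Omega(\sqrt{\log(m/k)})}$ be achieved without sparsity? The difficulty is that an agent who cares about many facilities may block one of them to favor another.
3. For one out of two facilities with fractional preferences, can a mechanism that is GSP in expectation attain the lower bound of $\frac43$?

## REFERENCES

[1] Hau Chan, Aris Filos-Ratsikas, Bo Li, Minming Li, and Chenhao Wang. 2021. Mechanism Design for Facility Location Problems: A Survey. In *IJCAI*, 4356–4365.

[2] Argyrios Deligkas, Aris Filos-Ratsikas, and Alexandros A. Voudouris. 2023. Heterogeneous Facility Location with Limited Resources. *Games and Economic Behavior* 139, 200–215. Theorem numbers follow arXiv:2105.02712.

[3] Jiazhu Fang and Wenjing Liu. 2024. Facility Location Games with Fractional Preferences and Limited Resources. In *AAMAS*.

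[4] Jiazhu Fang, Qizhi Fang, Wenjing Liu, and Minming Li. Heterogeneous Facility Location Games with Fractional Preferences and Limited Resources. Journal version of [3].

[5] Chi Kit Ken Fong, Minming Li, Pinyan Lu, Taiki Todo, and Makoto Yokoo. 2018. Facility Location Games with Fractional Preferences. In *AAAI*, 1039–1046.

[6] Panagiotis Kanellopoulos and Alexandros A. Voudouris. 2025. Truthful Facility Location with Candidate Locations and Limited Resources. arXiv:2505.03391.

[7] Pinyan Lu, Xiaorui Sun, Yajun Wang, and Zeyuan Allen Zhu. 2010. Asymptotically Optimal Strategy-Proof Mechanisms for Two-Facility Games. In *EC*, 315–324.

[8] Hervé Moulin. 1980. On Strategy-Proofness and Single Peakedness. *Public Choice* 35(4), 437–455.

[9] Kobbi Nissim, Rann Smorodinsky, and Moshe Tennenholtz. 2012. Approximately Optimal Mechanism Design via Differential Privacy. In *ITCS*.

[10] Ariel D. Procaccia and Moshe Tennenholtz. 2013. Approximate Mechanism Design without Money. *ACM Transactions on Economics and Computation* 1(4), 1–26.
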